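# Optimal reconstruction of random field models with infinitely many hidden heterogeneous parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the law of a random field can be learned when the field depends holomorphically on infinitely many parameters of decreasing influence, some or all of which are never observed. If $p_*<1$ is the summability exponent of the influences, the minimax error in the $W_1$ distance has exponent exactly $-\frac12+\frac{p_*}{4}$. The input, the hidden noise and the output may all be infinite dimensional, and the exponent is the same whether one parameter is hidden or all are. It is also the exponent in $W_2$ when the output is sufficiently heterogeneous, and a dimension-free algebraic $W_2$ rate holds without that condition. For exponentially decreasing influences, the optimal squared $W_2$ error is $N^{-1}\exp(\Theta(\sqrt{\log N}))$. Stochastic neural networks selected by suitable loss functions attain these rates, while training with the local squared $W_2$ loss attains no algebraic rate.

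## 1. Introduction

Uncertainty quantification (UQ) often deals with systems driven by many random parameters that cannot be measured. One records a pressure field without knowing the permeability, or a trajectory without knowing the damping coefficients. The data are then $N$ independent pairs $(x_i,y_i)$ from a random field model
$$y=f(x;\omega),\tag{1.1}$$
where both the map $f$ and the latent parameters $\omega$ are unknown. The task is to reconstruct the law of $y$ given $x$.

Xia and Shen [19, 20] do this by training a stochastic neural network (SNN) with a local squared $W_2$ loss; an entropic variant appears in [21]. In [20] they ask whether heterogeneous noise removes the curse of dimensionality. When the noise scales decrease exponentially, they arrive at a rate of the form $\exp(-c\sqrt{\log N})$. Lei [13] proved that this is the worst-case order for empirical measures under exponential decay, and that under algebraic decay the order is a power of $1/\log N$. These rates contain no dimension, but they are slower than every power of $N$.

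Parametric differential equations have more structure than decaying moments, because their solutions depend holomorphically on the parameters [7, 8, 9]. If the influences of the parameters form an $\ell^p$ sequence and *all parameters are observed*, then $f$ can be recovered at the optimal rate $N^{1/2-1/p}$, up to logarithms [1, 2]. Minimax learning of holomorphic operators from observed inputs is studied in [11]. These approaches regress on the parameters, which is impossible in (1.1).

For hidden parameters, the closest results concern Hölder smooth generators. Chae [6] obtained $W_1$ rates, and Stéphanovitch, Aamari and Levrard [16] obtained the minimax exponent. Conditional laws are treated in [3, 15]. In these works the dimensions are finite and fixed, and they enter the exponents or the constants. To our knowledge, the optimal rate for the infinite-dimensional holomorphic models of UQ with hidden parameters has not been determined before.

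This paper makes three contributions.

1. We find the exact minimax exponent for these models. It holds in $W_1$ for arbitrary Hilbert-valued outputs. It holds in $W_2$ when the outputs are heterogeneous enough or the influences decrease faster than every power.
2. We introduce a multilevel transport loss that makes the output dimension irrelevant in $W_1$. It applies to any bounded model with a linear approximation rate $m^{-s}$, $s>\frac12$, although such a class has infinite metric entropy.
3. We show that models trained with the local squared $W_2$ loss converge more slowly than every power of $N$ on the same classes, however the neighborhoods are chosen.

Section 2 states the error bounds. Section 3 describes the loss functions and gives two examples, and Section 4 discusses what remains open. The proofs are in Appendices A–E.

## 2. Optimal generalization error on reconstructing random field models

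Let $z=(z_1,z_2,\dots)$ have independent coordinates, uniform on $[-1,1]$. Fix a set $I\subsetneq\mathbb N$, which may be empty, finite or infinite. The input is $x=(z_j)_{j\in I}$, with law $\nu$, and the hidden noise is $\omega=(z_j)_{j\notin I}$. The output $y=f(z)$ lies in $\ell^2$, whose norm is $\|\cdot\|$. This covers every $\mathbb R^d$ and every separable Hilbert space. Throughout, $N\ge2$.

**Definition 2.1.** Let $\mu^f_x$ be the law of $f(x;\omega)$ for fixed $x$. For $r=1,2$, let $W_r$ be the Wasserstein distance of order $r$ on $\ell^2$, and set
$$\mathcal W_r(f,g)=\Big(\int W_r^r(\mu_x^f,\mu_x^g)\,\nu(dx)\Big)^{1/r}.$$
We use the same notation for arbitrary families of conditional laws.

Coupling through the same $\omega$ gives $\mathcal W_1\le\mathcal W_2\le\|f-g\|_{L^2}$. The quantity $\mathcal W_2^2$ is the reconstruction error of [20].

**Definition 2.2.** Let $b=(b_j)$ be positive, nonincreasing and summable. A sequence $\rho_j\ge1$ is *admissible* if
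$$\sum_j b_j\Big(\frac{\rho_j+\rho_j^{-1}}2-1\Big)\le1 .$$
Let $\mathcal E_\rho$ be the product of the filled ellipses with foci $\pm1$ and semi-major axes $(\rho_j+\rho_j^{-1})/2$. For $t\ge0$, the class $\mathcal H_t(b)$ consists of the continuous maps $f:[-1,1]^{\mathbb N}\to\ell^2$ that extend to every admissible $\mathcal E_\rho$, holomorphically in each variable, with
$$\|f(z)\|_t^2:=\sum_i i^{2t}|f_i(z)|^2\le1\qquad\text{on }\mathcal E_\rho .$$

The class $\mathcal H_0(b)$ is the standard holomorphic class of [1, 2, 7]. The sequence $b$ measures the heterogeneity of the parameters. The exponent $t$ measures that of the output, and $t=0$ imposes none. Put
$$p_*=\inf\{p>0:b\in\ell^p\},\qquad \mathcal R_r(N)=\inf_{\hat\mu}\sup_{f\in\mathcal H_t(b)}\big(\mathbb E\,\mathcal W_r^r(\hat\mu,f)\big)^{1/r},$$
where $\hat\mu$ ranges over all estimators based on $N$ independent copies of $(x,y)$. Our main result is the following.

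**Theorem 2.3.** Let $p_*<1$, $t\ge0$ and $I\ne\mathbb N$.

(a) We have
$$\limsup_{N\to\infty}\frac{\log\mathcal R_1(N)}{\log N}=-\frac12+\frac{p_*}4.\tag{2.1}$$
If $b_j\asymp j^{-a}$ with $a>1$, the limit exists, so that $\mathcal R_1(N)=N^{-\frac12+\frac1{4a}+o(1)}$.

(b) The statements in (a) also hold for $\mathcal R_2$ if $p_*=0$ or $t\ge\frac1{p_*}-\frac12$.

(c) For every $t\ge0$ and $p\in(p_*,1)$, we have $\mathcal R_2^2(N)\le CN^{-\frac{2-p}{2+p}}\log N$.

(d) If $b_j\asymp e^{-c_0j}$ with $c_0>0$, there are $c,C>0$ such that, for all large $N$,
$$N^{-1}e^{c\sqrt{\log N}}\le\mathcal R_1^2(N)\le\mathcal R_2^2(N)\le N^{-1}e^{C\sqrt{\log N}}.$$

The constants in the upper bounds depend only on $b$ and $p$.

The exponent in (2.1) does not depend on $I$. Hiding a single parameter lowers the rate from about $N^{1/2-1/p_*}$ to about $N^{-1/2+p_*/4}$, and hiding all the others causes no further change in the exponent.

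The upper bound in (a) is a case of a more general theorem, which needs neither holomorphy nor uniform parameters.

**Theorem 2.4.** Let $x$ and $\omega$ be independent with arbitrary known laws. Let $\phi_1,\phi_2,\dots$ be known orthonormal scalar functions of $(x,\omega)$, and write $\Pi_mf=\sum_{i\le m}\mathbb E[f\phi_i]\,\phi_i$. Suppose that $f$ takes values in the unit ball of $\ell^2$ and that
$$\|f-\Pi_mf\|_{L^2}\le Am^{-s}\quad(m\ge1),\qquad s>\tfrac12 .\tag{2.2}$$
Then the model $\hat f$ returned by Algorithm 1 satisfies
$$\mathbb E\,\mathcal W_1(\hat f,f)\le C(A,s)\,N^{-\frac s{2s+1}}\log N .$$

This is the familiar exponent of nonparametric regression, although $\omega$ is not observed. For $b\in\ell^p$ with $p<1$, condition (2.2) holds on $\mathcal H_0(b)$ with $s=\frac1p-\frac12$, and then $\frac s{2s+1}=\frac12-\frac p4$. By Theorem 2.3(a), the exponent cannot be improved for any $s>\frac12$.

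The $W_2$ upper bounds come from the next result.

**Theorem 2.5.** Let $b\in\ell^p$ with $0<p<1$.

(i) If $t\ge\frac1p-\frac12$, then $\mathcal R_2^2(N)\le CN^{-1+p/2}\log^2N$.

(ii) Fix $m\ge1$, $\tau\ge0$, and a set of $J\ge1$ tensor Legendre polynomials with associated projection $\Pi_J$. There is an estimator such that
$$\mathbb E\,\mathcal W_2^2(\hat f,f)\le C\Big(\tau+\|f-\Pi_Jf\|_{L^2}^2+\frac{mJ\log N}N\Big)\tag{2.3}$$
for every $f\in\mathcal H_0(b)$ satisfying $\mathbb E\operatorname{dist}(y,E)^2\le\tau$ for some unknown subspace $E$ of dimension at most $m$.

To illustrate (ii), suppose that the output coordinates decay exponentially in $L^2$, as they do under the heterogeneity hypothesis of [20]. Then we may take $m\asymp\log N$, $\tau=1/N$ and $J\asymp N^{p/2}$. The squared error is again at most $CN^{-1+p/2}\log^2N$.

Finally, we compare with the local squared $W_2$ loss. Let $B_1,\dots,B_K$ be nonempty subsets of $\{1,\dots,N\}$ chosen from the inputs alone. This allows any neighborhood radius and any rule for discarding sparse neighborhoods. Averaged over the model outputs $\hat y_i\sim\hat\mu_{x_i}$, the loss of [19, 20] is
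$$\mathcal L_{\rm loc}(\hat\mu)=\frac1K\sum_{j=1}^K\mathbb E_{\hat y}\,W_2^2\Big(\frac1{|B_j|}\sum_{i\in B_j}\delta_{y_i},\ \frac1{|B_j|}\sum_{i\in B_j}\delta_{\hat y_i}\Big).$$
It gives observation $i$ the weight $w_i=K^{-1}\sum_j\mathbf 1_{\{i\in B_j\}}/|B_j|$, and $\sum_iw_i=1$.

**Proposition 2.6.** Let $I=\{1,\dots,n\}$ with $n\ge0$, let $k\ge1$, and put $\kappa=k^{-t}(k+1/b_{n+k})^{-1}$. The model $f(z)=\kappa(z_{n+1},\dots,z_{n+k},0,\dots)$ belongs to $\mathcal H_t(b)$. Suppose that a trained model $\hat\mu$ has finite second moments and that $\mathcal L_{\rm loc}$ is stationary at $\hat\mu$ under rescaling of the output. Then
$$\mathbb E\Big(\sum_iw_iW_2^2(\hat\mu_{x_i},\mu^f_{x_i})\Big)^{1/2}\ge\frac{\kappa\,(2N)^{-2/k}}{6\sqrt k}.\tag{2.4}$$

Every local minimizer over the parameters of an SNN with a linear output layer is stationary in this sense. For $b_j\asymp j^{-a}$ and $k=\lceil\log N\rceil$, the right side of (2.4) is of order $(\log N)^{-a-t-1/2}$. For $b_j\asymp e^{-c_0j}$ and $k=\lceil\sqrt{\log N}\rceil$, it is at least $\exp(-C\sqrt{\log N})$. So the slow rate is a property of the trained model itself. The bias of empirical Wasserstein fits is a known phenomenon; see, for example, [23].

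## 3. Loss functions and examples

We first describe the estimator of Theorem 2.4. Halving $N$ changes only constants, so we allow two independent samples of size $N$.

Comparing candidates through one test function per pair goes back to Yatracos [22], and Chae [6] used Kantorovich potentials for this purpose. Applied directly to $J$ basis functions with coefficients in a $J$-dimensional output space, that method pays for $J^2$ unknowns.

We instead split the Kantorovich dual problem into increments across nested output subspaces, in the manner of multilevel Monte Carlo [10]. The tests at level $\ell$ are chosen from the first $O(2^\ell)$ output directions alone, so they involve $O(2^\ell J)$ unknowns. Their standard deviation is $O(2^{-s\ell})$. The resulting errors are summable exactly when $s>\frac12$.

Call $\psi(x,y)$ a *potential* if it is measurable, 1-Lipschitz in $y$, and satisfies $\psi(x,0)=0$. Write $\langle T,g\rangle=\mathbb E\,T(x,g(x;\omega))$, which is computed from the model $g$ without data. Let $[u]_B$ denote $u$ clipped to $[-B,B]$.

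**Algorithm 1 (multilevel transport loss).**

1. Let $L$ be the largest integer with $2^{(2s+1)L}\le N$. Put $J=2^L$ and $\epsilon=J^{-s}$.
2. From the first sample form $S=\sum_iy_i\otimes y_i$. For $0\le\ell\le L$, let $P_\ell$ be the projection onto the eigenvectors of $S$ with eigenvalue greater than $N2^{-(2s+1)\ell}$, and let $D_\ell$ be its rank. These projections increase with $\ell$, and $P_0=0$.
3. Choose an $\epsilon$-net $\mathcal N_\ell$ in $L^2$, with at most $(3/\epsilon)^{JD_\ell}$ elements, of the ball
$$\mathcal G_\ell=\Big\{\sum_{m\le J}c_m\phi_m:\ c_m\in\operatorname{ran}P_\ell,\ \sum_m\|c_m\|^2\le1\Big\}.$$
4. For $1\le\ell\le L$, define $T_\ell\psi(x,y)=\psi(x,P_\ell y)-\psi(x,P_{\ell-1}y)$ and
$$\Delta_\ell(g,g')=\sup_\psi\big(\langle T_\ell\psi,g\rangle-\langle T_\ell\psi,g'\rangle\big),$$
where $\psi$ ranges over potentials. For each ordered pair in $\mathcal N_\ell$, choose one $T_\ell\psi$ that attains the supremum within $\epsilon$. Call the resulting finite family $\mathcal T_\ell$.
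5. Put $h_\ell=2^\ell J\log N$ and $B_\ell=2^{-s\ell}\sqrt{N/h_\ell}$. Using the second sample, return a minimizer $\hat f\in\mathcal N_L$ of
$$\mathcal L(g)=\sum_{\ell=1}^L\max_{T\in\mathcal T_\ell}\Big|\frac1N\sum_{i=1}^N[T(x_i,y_i)]_{B_\ell}-\langle T,g\rangle\Big|.\tag{3.1}$$

The loss uses no neighborhoods in the input space. All choices can be made in the coordinates of an eigenbasis of $S$, where they depend only on the ranks $D_\ell$, so the estimator is measurable. The loss used for $W_2$ is (C.3) below.

On the holomorphic classes, our estimators can be realized as SNNs of the type in [20], with zero variances allowed. Each estimator is a continuous function of finitely many $z_j$ with values in a finite-dimensional space. A first-layer neuron with zero weights and unit bias outputs the constant 1, so standard normal weights leaving it produce independent Gaussian variables $\xi_j$. If $\Phi$ is the normal distribution function, then $2\Phi(\xi_j)-1$ is uniform on $[-1,1]$. Deterministic ReLU layers can clip $\xi_j$ at a large level and approximate the remaining continuous map within $1/N$ in $L^2$. This changes none of the bounds.

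**Example 3.1 (diffusion in a hidden medium).** Let $u\in H_0^1$ solve $-\nabla\cdot(q\nabla u)=F$ on a bounded domain. Suppose that $q=\bar q+\sum_jz_jq_j$, that $\sum_j|q_j|\le\bar q-2\beta$ for some $\beta>0$, and that $\|q_j\|_\infty\le\beta b_j$. On each admissible $\mathcal E_\rho$ we have $\operatorname{Re}q\ge\beta$, so a multiple of $z\mapsto u$ belongs to $\mathcal H_0(b)$ [9].

If $b_j\asymp j^{-2}$, then $N$ snapshots of $u$ determine its law in $H^1_0$ with $W_1$ error $N^{-3/8+o(1)}$ and $W_2$ error $N^{-3/10+o(1)}$. The estimator knows neither the equation, nor the functions $q_j$, nor the parameters behind any snapshot.

**Example 3.2 (an ODE with hidden coefficients).** Let $\dot u=(A_0+\sum_jz_jA_j)u$ in $\mathbb R^d$, with fixed $u(0)$ and $\|A_j\|\le b_j=e^{-c_0j}$. This includes oscillator chains like the one in [20], with bounded heterogeneous dampings. Take the whole trajectory in $L^2(0,T;\mathbb R^d)$ as the output. On admissible polyellipses its norm is at most $\sqrt T\|u(0)\|\exp\big(T(\|A_0\|+\|b\|_1+1)\big)$. By Theorem 2.3(d), the law of the trajectory is learned with squared $W_2$ error $N^{-1+o(1)}$, with no further dependence on $d$.

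## 4. Summary and conclusion

For holomorphic random field models, heterogeneity gives algebraic rates even when infinitely many parameters are hidden, and a single summability exponent determines the optimal $W_1$ rate. Under exponential decay, the squared $W_2$ error drops from $\exp(-c\sqrt{\log N})$ to $N^{-1}\exp(C\sqrt{\log N})$. This gain uses the holomorphic structure, which [20] does not assume, and it requires a change of loss function.

Two questions remain. First, when $p_*>0$ and $t<\frac1{p_*}-\frac12$, we have not determined the exponent of $\mathcal R_2$. We have shown only that it lies between $-\frac{2-p_*}4$ and $-\frac{2-p_*}{4+2p_*}$. The telescoping in Algorithm 1 uses the linearity of the $W_1$ dual problem, and we do not know a substitute for $W_2$. Second, our estimators search over finite nets. The results are statistical, and we make no claim that gradient descent or any polynomial-time method attains them.

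## Appendix A. Preliminary lemmas

The first lemma collects standard facts about the class. Write $f=\sum_\alpha c_\alpha L_\alpha$ in the orthonormal tensor Legendre basis, indexed by finitely supported multi-indices $\alpha$.

**Lemma A.1.** The following hold uniformly over $f\in\mathcal H_t(b)$.

(i) If $b\in\ell^p$ with $0<p<1$, the basis has an enumeration $(\phi_m)$, depending only on $b$, in which $\|c_m\|_t\le Cm^{-1/p}$. In particular, (2.2) holds with $s=\frac1p-\frac12$.

(ii) If $b_j\le C_0e^{-c_0j}$, there is a set of $J\le e^{C\sqrt{\log N}}$ basis elements, independent of $f$, with $\|f-\Pi_Jf\|_{L^2}^2\le1/N$.

(iii) For every $x$ and every probability measure $\eta$,
$$W_2^2(\eta,\mu_x^f)\le2\|b\|_2^2\,\mathrm{KL}(\eta\,\|\,\mu_x^f).$$

*Proof.* We use two published facts. First, if $\rho$ is admissible and all $\rho_j>1$, then
$$\|c_\alpha\|_t\le\prod_{j:\alpha_j>0}\frac{\pi\rho_j}{2(\rho_j-1)}(2\alpha_j+1)\rho_j^{-\alpha_j};\tag{A.1}$$
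see [9, Lemma 4.2] and, for general holomorphic maps, [7]. Second, if $e=(e_j)$ is a nonnegative sequence in $\ell^p$ with $\sum_je_j<1$, then $\big(\frac{|\alpha|!}{\alpha!}\prod_je_j^{\alpha_j}\big)_\alpha\in\ell^p$ [8, Theorem 7.2]. Note that $\sum_jb_j(\rho_j-1)\le1$ implies admissibility.

(i) Let $\theta=1+1/(2\|b\|_1)$ and $C_\theta=\pi\theta/(2(\theta-1))$. Choose $j_1$ such that $18C_\theta\sum_{j>j_1}b_j<1$, and let $\alpha'=(\alpha_j)_{j>j_1}$. Take $\rho_j=\theta+\alpha_j/(2b_j|\alpha'|)$ when $j>j_1$ and $\alpha_j>0$, and $\rho_j=\theta$ otherwise. This sequence is admissible.

We have $C_\theta(2n+1)\le(3C_\theta)^n$ for $n\ge1$, and $|\alpha'|^{|\alpha'|}/\prod_{j>j_1}\alpha_j^{\alpha_j}\le3^{|\alpha'|}|\alpha'|!/\alpha'!$. Hence (A.1) gives
$$\|c_\alpha\|_t\le\prod_{j\le j_1}C_\theta(2\alpha_j+1)\theta^{-\alpha_j}\cdot\frac{|\alpha'|!}{\alpha'!}\prod_{j>j_1}(18C_\theta b_j)^{\alpha_j}.$$
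The right side is an $\ell^p$ sequence independent of $f$. Enumerate it in decreasing order.

(ii) The sequence $\rho_j=1+ce^{c_0j/2}$ is admissible for small $c>0$, and $\rho_j\ge e^{2\gamma j}$ for some $\gamma>0$. The factor in (A.1) with index $j$ is at most $e^{-\gamma j\alpha_j}$ for all large $j$, and at most a constant times this for the other $j$. So $\|c_\alpha\|_t\le C\exp(-\gamma\sum_jj\alpha_j)$.

The number of $\alpha$ with $\sum_jj\alpha_j=n$ is the number of partitions of $n$, which is at most $e^{\pi\sqrt{2n/3}}$. It suffices to keep those with $n\le C\log N$.

(iii) The ellipse with semi-major axis $1+1/b_j$ contains the disc of radius $1/b_j$ about each point of $[-1,1]$. Cauchy's estimate gives $\|\partial_jf\|\le b_j$, and therefore $\|f(z)-f(z')\|\le\sum_jb_j|z_j-z_j'|$.

Write each hidden coordinate as $2\Phi(\xi_j)-1$, a 1-Lipschitz function of a standard Gaussian variable. Assume $\eta\ll\mu_x^f$, and reweight the law of $\xi$ by $(d\eta/d\mu^f_x)(y)$. The new law has image $\eta$ and the same relative entropy. Talagrand's inequality [17] states that $W_2^2\le2\,\mathrm{KL}$ relative to the standard Gaussian measure in any finite dimension. Apply it to the hidden coordinates with $j\le k$, and couple the rest arbitrarily. This gives
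$$W_2(\eta,\mu_x^f)\le\|b\|_2\sqrt{2\,\mathrm{KL}(\eta\|\mu_x^f)}+2\sum_{j>k}b_j .$$
Let $k\to\infty$. ∎

The second lemma finds the output subspaces from data. The exchangeability argument is borrowed from ridge regression [14].

**Lemma A.2.** Let $y,y_1,\dots,y_N$ be independent and identically distributed in the unit ball of $\ell^2$. Suppose that $\mathbb E\operatorname{dist}(y,E)^2\le\tau$ for a subspace $E$ of dimension at most $m$. For $\lambda\ge1$, let $P$ project onto the eigenvectors of $S=\sum_iy_i\otimes y_i$ with eigenvalue greater than $\lambda$. Then
$$\mathbb E\operatorname{rank}P\le m+\frac{N\tau}\lambda,\qquad\mathbb E\|y-Py\|^2\le4\Big(\frac{\lambda m}N+\tau\Big).$$

*Proof.* The eigenvalues of $S$ after the $m$ largest sum to at most $\sum_i\operatorname{dist}(y_i,E)^2$. This proves the first bound.

Put $S'=S+y\otimes y$ and $a=\langle y,(S+\lambda)^{-1}y\rangle\le1$. The Sherman–Morrison formula gives $\langle y,(S'+\lambda)^{-1}y\rangle=a/(1+a)\ge a/2$. By exchangeability and the same eigenvalue bound for $S'$,
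$$\frac{\mathbb Ea}2\le\frac1{N+1}\,\mathbb E\operatorname{tr}\big[S'(S'+\lambda)^{-1}\big]\le\frac m{N+1}+\frac\tau\lambda .$$
Finally, $\mathrm{Id}-P\preceq2\lambda(S+\lambda)^{-1}$, so $\|y-Py\|^2\le2\lambda a$. ∎

## Appendix B. Proof for Theorem 2.4

Constants depend only on $A$ and $s$. We may assume $L\ge1$, since otherwise $N$ is bounded.

**Step 1: the subspaces.** The function $\Pi_mf$ takes values in a subspace of dimension at most $m$. Apply Lemma A.2 with $m=2^\ell$, $\tau=A^24^{-s\ell}$ and $\lambda=N2^{-(2s+1)\ell}\ge1$. This gives
$$\mathbb ED_\ell\le C2^\ell,\qquad\mathbb E\|f-P_\ell f\|_{L^2}^2\le C4^{-s\ell}.\tag{B.1}$$

**Step 2: the loss controls the distance.** Fix the first sample. For $g,g'$ with values in $\operatorname{ran}P_L$, Kantorovich–Rubinstein duality gives
$$\mathcal W_1(g,g')=\sup_\psi\big(\langle\psi,g\rangle-\langle\psi,g'\rangle\big)$$
over potentials. Indeed, for each $x$ the dual supremum can be taken over one fixed countable family of Lipschitz functions, and choosing the first near-maximizer is measurable in $x$.

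Since $\psi(x,P_Ly)=\sum_{\ell=1}^LT_\ell\psi(x,y)$, every $g\in\mathcal N_L$ satisfies
$$\mathcal W_1(g,P_Lf)\le\sum_{\ell=1}^L\Delta_\ell(g,f).\tag{B.2}$$
For any $T=T_\ell\psi$ and any $g,g'$, we also have
$$|\langle T,g\rangle-\langle T,g'\rangle|\le2\|P_\ell g-P_\ell g'\|_{L^2}.\tag{B.3}$$

Let $g\in\mathcal N_L$. Both $P_\ell g$ and $P_\ell\Pi_Jf$ belong to $\mathcal G_\ell$. So there are $g_\ell,f_\ell\in\mathcal N_\ell$ with
$$\|P_\ell g-g_\ell\|_{L^2}\le\epsilon,\qquad\|P_\ell f-f_\ell\|_{L^2}\le(A+1)\epsilon .$$
Let $T\in\mathcal T_\ell$ be the test chosen for the pair $(g_\ell,f_\ell)$. Use (B.3) once to pass to this pair and once to pass back:
$$\Delta_\ell(g,f)\le\Delta_\ell(g_\ell,f_\ell)+2(A+2)\epsilon\le\langle T,g\rangle-\langle T,f\rangle+(4A+9)\epsilon .$$
Add and subtract the clipped empirical mean of $T$, and sum over $\ell$. By (B.2),
$$\mathcal W_1(g,P_Lf)\le\mathcal L(g)+\mathcal L(f)+CL\epsilon .$$
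By minimality and (B.3), $\mathcal L(\hat f)\le\mathcal L(f_L)\le\mathcal L(f)+CL\epsilon$. Therefore
$$\mathcal W_1(\hat f,f)\le2\mathcal L(f)+CL\epsilon+\|f-P_Lf\|_{L^2}.\tag{B.4}$$

**Step 3: the loss at the true model.** Put $v_\ell=\|(P_\ell-P_{\ell-1})f\|_{L^2}$ and $H_\ell=\log(2|\mathcal T_\ell|)$. Since $|\mathcal T_\ell|\le|\mathcal N_\ell|^2$, the bounds (B.1) give
$$\mathbb Ev_\ell^2\le C4^{-s\ell},\qquad\mathbb EH_\ell\le Ch_\ell .$$

Every $T\in\mathcal T_\ell$ satisfies $|T(x,y)|\le\|(P_\ell-P_{\ell-1})y\|$. Given the first sample, its second moment is thus at most $v_\ell^2$, and clipping changes its mean by at most $v_\ell^2/B_\ell$. By Bernstein's inequality for the maximum of finitely many averages [5, Chapter 2], the $\ell$th term of $\mathcal L(f)$ has conditional expectation at most
$$\frac{v_\ell^2}{B_\ell}+v_\ell\sqrt{\frac{2H_\ell}N}+\frac{2B_\ell H_\ell}{3N}.$$
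Average over the first sample, using the Cauchy–Schwarz inequality for the middle term. Each of the three terms is then at most $C2^{-s\ell}\sqrt{h_\ell/N}$. Since $s>\frac12$,
$$\mathbb E\mathcal L(f)\le C\sqrt{\frac{J\log N}N}\sum_{\ell\ge1}2^{(\frac12-s)\ell}\le C\sqrt{\frac{J\log N}N}.$$
Insert this and (B.1) into (B.4). The theorem follows from $J\asymp N^{1/(2s+1)}$ and $L\le C\log N$. ∎

## Appendix C. Proof for Theorem 2.5

We need a selection rule whose *squared* error is of order $\log|\mathcal N|/N$. The exponential moment bound in its proof is the dual form of the transport inequality due to Bobkov and Götze [4].

**Lemma C.1.** Let $\mathcal N$ be a finite family of models with values in the unit ball $\mathcal B$ of a finite-dimensional subspace, and let $H=\log|\mathcal N|$. There is an estimator $\hat f\in\mathcal N$ such that, for every $f\in\mathcal H_0(b)$,
$$\mathbb E\,\mathcal W_2^2(\hat f,f)\le34\min_{g\in\mathcal N}\mathcal W_2^2(g,f)+C(1+\|b\|_2^2)\frac{1+H}N .$$

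*Proof.* Fix one ordering $(g,g')$ of each pair of distinct candidates, and fix $x$. By Kantorovich duality there is a continuous function $a$ on $\mathcal B$ such that, with $a^c(v)=\min_{u\in\mathcal B}\{a(u)+\|u-v\|^2\}$,
$$\int a^c\,d\mu_x^{g'}-\int a\,d\mu_x^g\ge W_2^2(\mu_x^g,\mu_x^{g'})-\frac1N .$$
Taking the first such function from a countable dense family makes the choice measurable in $x$. Define
$$h(y)=\min_{u\in\mathcal B}\{a(u)+2\|y-u\|^2\},$$
$$\psi_x^{g,g'}=\frac12\Big(h-\int a\,d\mu_x^g\Big),\qquad\psi_x^{g',g}=\frac12\Big(\int a^c\,d\mu_x^{g'}-h\Big),$$
and put $\psi_x^{g,g}=0$. Then
$$\psi_x^{g,g'}+\psi_x^{g',g}\ge\frac12W_2^2(\mu_x^g,\mu_x^{g'})-\frac1{2N}.\tag{C.1}$$

By definition, $h(y)-a(u)\le2\|y-u\|^2$. The inequality $\|u-v\|^2\le2\|y-u\|^2+2\|y-v\|^2$ gives $a^c(v)-h(y)\le2\|y-v\|^2$. Integrating against couplings shows that, for either ordering and every $\eta$ on the unit ball of $\ell^2$,
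$$\int\psi_x^{g,g'}\,d\eta\le W_2^2(\eta,\mu_x^g).\tag{C.2}$$
Let $\hat f$ minimize
$$\mathcal L_2(g)=\max_{g'\in\mathcal N}\frac1N\sum_{i=1}^N\psi^{g,g'}_{x_i}(y_i).\tag{C.3}$$

Fix the candidate $g$ closest to $f$, and let $\lambda=1/(4\|b\|_2^2)$. The Gibbs variational formula, (C.2), the triangle inequality and Lemma A.1(iii) give
$$\log\int e^{\lambda\psi_x^{g,g'}}d\mu_x^f=\sup_\eta\Big\{\lambda\int\psi_x^{g,g'}d\eta-\mathrm{KL}(\eta\|\mu_x^f)\Big\}\le2\lambda W_2^2(\mu_x^f,\mu_x^g).$$
Condition on the inputs, use independence, and bound the maximum of the exponentials by their sum. This yields
$$\mathbb E\mathcal L_2(g)\le2\mathcal W_2^2(f,g)+4\|b\|_2^2H/N .\tag{C.4}$$

Put $X_{g'}(x)=W_2^2(\mu_x^{g'},\mu_x^g)\in[0,4]$. By (C.1) and minimality,
$$\frac1N\sum_iX_{\hat f}(x_i)\le4\mathcal L_2(g)+\frac1N.\tag{C.5}$$
Since $e^{-u}\le1-u/2$ on $[0,1]$, each $g'$ satisfies $\mathbb E\exp\big(\tfrac18\mathcal W_2^2(g',g)-\tfrac14X_{g'}(x)\big)\le1$. The same bound on the maximum gives
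$$\mathbb E\,\mathcal W_2^2(\hat f,g)\le\frac2N\,\mathbb E\sum_iX_{\hat f}(x_i)+\frac{8H}N .$$
Combine this with (C.4), (C.5) and $\mathcal W_2^2(\hat f,f)\le2\mathcal W_2^2(\hat f,g)+2\mathcal W_2^2(g,f)$. ∎

In both applications below, we take an $N^{-1/2}$-net of the unit ball of a finite-dimensional subspace of $L^2$. We then project the output of each candidate onto the unit ball, which does not increase its $L^2$ distance from $f$. A subspace of dimension $Q$ gives $H\le Q\log(3\sqrt N)$.

*Proof of (i).* Let $s=\frac1p-\frac12$ and $J=\lceil N^{p/2}\rceil$. Keep the $i$th coordinate of the coefficient $c_m$ when $im\le J$. Then $Q\le J(1+\log J)$. By Lemma A.1(i) and $t\ge s$, the squared truncation error is at most
$$C\sum_{m\le J}\Big(\frac mJ\Big)^{2s}m^{-2s-1}+C\sum_{m>J}m^{-2s-1}\le CJ^{-2s}(1+\log J).$$
Lemma C.1 gives the bound $CN^{-1+p/2}\log^2N$.

*Proof of (ii).* Apply Lemma A.2 to the first sample with $\lambda=\max(1,N\tau/m)$. Then
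$$\mathbb E\operatorname{rank}P\le2m,\qquad\mathbb E\|f-Pf\|_{L^2}^2\le8\tau+4m/N .$$
Use the span of the $J$ given polynomials with coefficients in $\operatorname{ran}P$, so that $Q=J\operatorname{rank}P$. Its unit ball contains $P\Pi_Jf$, and
$$\|f-P\Pi_Jf\|_{L^2}\le\|f-Pf\|_{L^2}+\|f-\Pi_Jf\|_{L^2}.$$
Apply Lemma C.1 to the second sample, and average over the first. ∎

## Appendix D. Proof for Theorem 2.3

**Upper bounds.** Theorem 2.4 and Lemma A.1(i) give the upper bound in (a) on letting $p\downarrow p_*$.

For (c), use (2.3) with $s=\frac1p-\frac12$, $m=J=\lceil N^{1/(2s+2)}\rceil$ and $\tau=CJ^{-2s}$. Here $\frac s{s+1}=\frac{2-p}{2+p}$.

The upper bound in (b) follows from Theorem 2.5(i) when $p_*>0$, and from (c) when $p_*=0$. For (d), use (2.3) with $m=J$ from Lemma A.1(ii) and $\tau=1/N$.

**Lower bounds.** Since $\mathcal R_1\le\mathcal R_2$, it remains to bound $\mathcal R_1$ from below. Fix a hidden index $j_0\notin I$.

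**Lemma D.1.** Let $k\ge j_0$ and $R=k+1+1/b_{k+1}$. Let $\varphi_1,\dots,\varphi_M$, with $M\ge32$, be real polynomials on $[-1,1]^k$ that are orthonormal for the uniform law. Suppose that they are bounded by $B$ on $[-1,1]^k$ and have degree at most $D$ in each variable, where $D\ge1$. Suppose also that
$$\sum_{m=1}^M|\varphi_m(u)|\le\sqrt N\quad\text{for all }u\in\mathbb C^k\text{ with }\sum_j|u_j|\le R.\tag{D.1}$$
Then, for a universal constant $c>0$,
$$\mathcal R_1(N)\ge\frac{c}{(k+1)^{t+2}R^2BD^3}\sqrt{\frac MN}.$$

*Proof.* Write $w=z_{j_0}$, and let $u$ collect the other $k$ coordinates among $z_1,\dots,z_{k+1}$. Put $\varepsilon=1/(8\sqrt N)$ and $\kappa=(k+1)^{-t}R^{-2}$. For $\xi\in\{\pm1\}^M$, define
$$h_\xi=\varepsilon\sum_m\xi_m\varphi_m,\qquad v=w+(1-w^2)h_\xi(u),\qquad f_\xi(z)=\kappa\,(v,u,0,0,\dots).$$

*Membership.* On an admissible polyellipse we have $\sum_{j\le k+1}|z_j|\le R$, so $|h_\xi|\le\frac18$ by (D.1). Since $R\ge2$,
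$$\|f_\xi\|_t\le\kappa(k+1)^t\Big(R+\frac{1+R^2}8\Big)\le1 .$$
Thus $f_\xi\in\mathcal H_t(b)$.

*Information.* For real $u$, the map $w\mapsto v$ is an increasing bijection of $[-1,1]$ with derivative $1-2wh_\xi(u)$. Given $u$, the relative entropy of $v$ with respect to the uniform law is therefore
$$-\mathbb E_w\log\big(1-2wh_\xi(u)\big)\le\tfrac43h_\xi(u)^2,$$
because $-\log(1-r)\le r+r^2$ for $|r|\le\frac12$.

Since $w$ is hidden, an observation $(x,y)$ is a function of $v$ and $(z_j)_{j\ne j_0}$ that does not depend on $\xi$. So the law of the $N$ observations has relative entropy at most $\frac43N\varepsilon^2M=M/48$ with respect to the model with $h=0$.

*Choice of signs.* We use the Salem–Zygmund argument [12]. Markov's inequality $\|\partial_jh\|_\infty\le D^2\|h\|_\infty$ shows that a grid $G\subset[-1,1]^k$ with $(2kD^2)^k$ points satisfies $\|h_\xi\|_\infty\le2\max_G|h_\xi|$. By Hoeffding's inequality and a union bound, at least half of all $\xi$ satisfy
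$$\|h_\xi\|_\infty\le2\varepsilon B\sqrt{2M\log(4|G|)}\le C\varepsilon BkD\sqrt M.\tag{D.2}$$
A Hamming ball of radius $M/4$ contains at most a fraction $e^{-M/8}$ of all sign vectors. Greedy selection therefore gives a set $\Xi$ of vectors satisfying (D.2), with pairwise Hamming distances at least $M/4$, and with $\log|\Xi|\ge M/8-\log2\ge M/10$.

*Separation.* For distinct $\xi,\xi'\in\Xi$, let $\Psi(v,u)=v\,(h_\xi-h_{\xi'})(u)$. Since $\mathbb E[v\mid u]=\frac23h_\xi(u)$ under $f_\xi$,
$$\mathbb E_\xi\Psi-\mathbb E_{\xi'}\Psi=\tfrac23\|h_\xi-h_{\xi'}\|_{L^2}^2\ge\tfrac23\varepsilon^2M .$$
By (D.2) and Markov's inequality, the Lipschitz constant of $\Psi$ on $[-1,1]^{k+1}$ is at most $C\varepsilon Bk^2D^3\sqrt M$. The distance $\mathcal W_1$ dominates the $W_1$ distance between the unconditional laws of $y$. Hence
$$\mathcal W_1(f_\xi,f_{\xi'})\ge\frac{c\,\kappa\,\varepsilon\sqrt M}{Bk^2D^3}.$$

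By Fano's lemma [18], any rule for identifying a uniformly drawn $\xi\in\Xi$ errs with probability at least
$$1-\frac{M/48+\log2}{M/10}\ge\frac12 .$$
Applying this to the member of $\Xi$ nearest to a given estimator proves the lemma. ∎

*Proof of the lower bounds in (a) and (b).* Fix an integer $q\ge1$, and split $k=qm$ variables into $q$ blocks of size $m$. Take all products that contain one factor $\sqrt3\,u_j$ from each block. Then $M=m^q$, $B=3^{q/2}$ and $D=1$, and the left side of (D.1) is at most $(\sqrt3R)^q$. A fixed choice of $q$ and large $m$ gives $\mathcal R_1(N)\ge cN^{-1/2}$ for large $N$, which settles the case $p_*=0$.

Let $p_*>0$ and $a>1/p_*$. Then $b_j\ge j^{-a}$ for infinitely many $j$. By monotonicity, $b_{qm+1}\ge(2qm)^{-a}$ for infinitely many $m$. For these $m$ we have $R\le Cm^a$, so (D.1) holds for a suitable $N\asymp m^{2aq}$. Lemma D.1 gives
$$\sqrt N\,\mathcal R_1(N)\ge c\,m^{q/2-2a-t-2}\asymp N^{\frac1{4a}-\frac{2a+t+2}{2aq}},$$
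with constants independent of $m$. Let $q\to\infty$ and $a\downarrow1/p_*$ to obtain (2.1).

If $b_j\asymp j^{-a}$, the same calculation applies with this $a$ to every large $N$, with $m=\lfloor cN^{1/(2aq)}\rfloor$. So the limit exists.

*Proof of the lower bound in (d).* Fix an integer $n_0\ge4e^{4c_0+2}$. Approximate the functions $\sqrt2\cos(\pi nu)$, $1\le n\le n_0$, uniformly by polynomials, and orthonormalize. This gives $n_0$ orthonormal polynomials on $[-1,1]$, bounded by 2 and of some fixed degree $D$.

Use their $k$-fold tensor products, so that $M=n_0^k$ and $B=2^k$. Since $R\le Ce^{c_0k}$, the left side of (D.1) is at most $(CR^D)^k\le e^{C'k^2}$. Thus (D.1) holds for $k=\lfloor c\sqrt{\log N}\rfloor$ with $c$ small. Lemma D.1 yields
$$\sqrt N\,\mathcal R_1(N)\ge c\,k^{-t-2}\Big(\frac{\sqrt{n_0}}{2e^{2c_0}}\Big)^k\ge c\,k^{-t-2}e^k ,$$
which proves (d). ∎

## Appendix E. Proof for Proposition 2.6

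On admissible polyellipses, $\sum_{j=n+1}^{n+k}|z_j|\le k+1/b_{n+k}$, so $f\in\mathcal H_t(b)$. The output is independent of the input. Its law $\mu$ is uniform on $\kappa[-1,1]^k$, with second moment $V=\kappa^2k/3$.

Put $\bar\mu=\sum_iw_i\hat\mu_{x_i}$ and $e=W_2(\bar\mu,\mu)$. By convexity of $W_2^2$, it suffices to bound $\mathbb Ee$ from below.

Multiplying the model outputs by $c>0$ does not change the optimal matchings. The loss then equals $Q-2cX+c^2\hat Q$, where
$$Q=\sum_iw_i\|y_i\|^2,\qquad\hat Q=\int\|y\|^2\,d\bar\mu,$$
and $X$ does not depend on $c$. Stationarity at $c=1$ gives $X=\hat Q$, so $\mathcal L_{\rm loc}=Q-\hat Q$. We have $\mathbb EQ=V$, and the triangle inequality gives $\hat Q\ge V-2\sqrt Ve$. Therefore
$$\mathbb E\mathcal L_{\rm loc}\le2\sqrt V\,\mathbb Ee.\tag{E.1}$$

Any $N$ balls of radius $\kappa(2N)^{-1/k}$ cover at most half of the mass of $\mu$. So every measure with at most $N$ atoms is at $W_2$ distance at least $q:=\kappa(2N)^{-1/k}/\sqrt2$ from $\mu$. Joint convexity of $W_2^2$ gives
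$$\mathcal L_{\rm loc}\ge W_2^2\Big(\sum_iw_i\delta_{y_i},\bar\mu\Big)\ge(q-e)_+^2\ge q^2-2qe .$$
Together with (E.1), this yields $\mathbb Ee\ge q^2/\big(2\sqrt V+2q\big)$. Since $\sqrt V+q\le\frac32\kappa\sqrt k$, the bound (2.4) follows. ∎
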